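# Piecewise Linear Regression on $M$ Convex Regions with Error $\tilde O(M^2/N)$ in Polynomial Time, for Log-Concave Inputs of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of local linear models divides its input space into $M$ convex regions and uses one affine model on each. Alternating minimization trains such networks by local search. This paper gives a global guarantee for the underlying prediction problem. It assumes a fixed input dimension $R$, a bounded target function, sub-Gaussian noise, and $N$ independent inputs whose density is log-concave on each region. An algorithm costing $N^{O(R)}$ operations per prediction attains mean square error $50\,\mathcal E+O(M^2\log^3N/N)$. Here $\mathcal E$ is the probability-weighted mean of the squared uniform errors of the local models, and vanishes if the target is affine on each region. The regions are unknown, and no separation between models or initial estimate is needed. The exponent of $M$ does not depend on $R$, whereas bounds obtained by triangulating the regions can be of order $M^{\lfloor R/2\rfloor}/N$. For $R\ge4$, large $M$, and $N$ at least a constant times $M^{2+4/(\lfloor R/2\rfloor-1)}$, the rate is minimax optimal over convex partitions up to the logarithms. The algorithm solves one semidefinite program per prediction. Its predictor is not itself an $M$-model network.

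## 1 Introduction

Suppose that a function $f:\mathbb R^R\to\mathbb R$ is close to affine on each of $M$ unknown convex regions, and that $N$ noisy samples of $f$ are available. The samples do not reveal which region they came from. The task is the following.

**Problem 1**

$$\begin{aligned}\textit{minimize:}&\quad E\,(\hat y(\mathbf z)-f(\mathbf z))^2\\ \textit{with respect to:}&\quad\text{the prediction rule }\hat y\\ \textit{subject to:}&\quad\text{computing time polynomial in }M\text{ and }N\end{aligned}$$

Szymanski and Lemmon [1] approached this task with a gated network of linear regressors, a relative of the mixture of experts [2]. They assign samples to models through probabilities $Q(m|j)$, and alternate interior point steps on $Q$ with least squares steps on the models. Their aim is a method that scales to many models and many samples. Their analysis concerns local optimality of a training objective, and does not bound the prediction error.

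Later work gives guarantees of several kinds. Exact piecewise affine fitting is NP-hard, and the exact algorithm of Lauer [3] is polynomial only when both $R$ and $M$ are fixed. Iterative methods have been analyzed, from suitable starting points, for maxima of affine functions [4] and their differences [5]. Linear experts attached to Gaussian input clusters are studied in [6].

The closest results fix $R$ and let $M$ grow. Diakonikolas, Li and Voloshinov [7] treat axis-aligned boxes. Kur and Putterman [8] treat convex functions that are affine on simplices. Chatterjee and Goswami [9] prove a fixed-design oracle bound for partitions drawn from any given family of regions. With simplices as the family, their bound gives error $\tilde O(K/N)$ in polynomial time for a function that is affine on each of $K$ simplices. The notation $\tilde O$ hides powers of $\log N$.

General convex regions must first be triangulated for these results to apply. The upper bound theorem [10] gives $K=O(M^{\lfloor R/2\rfloor+1})$ in general, and $K=O(M^{\lceil R/2\rceil})$ for the gate of [1]. A single region can require order $M^{\lfloor R/2\rfloor}$ simplices. Yet $M$ disjoint convex sets are separated by fewer than $M^2$ hyperplanes. This leaves open whether an efficient method must pay for every corner of every region.

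This paper shows that it need not when the inputs are log-concave on each region. For bounded $f$, independent samples and sub-Gaussian noise, Theorems 6 and 9 give estimation error $\tilde O(M^2/N)$ in polynomial time in every fixed dimension. To the author's knowledge, this is the first polynomial-time bound of the form $\tilde O(M^c/N)$ for arbitrary convex regions with $c$ independent of $R$. Theorem 8 shows that $c=2$ cannot be lowered for $R\ge4$, even with uniform inputs, no noise and unlimited computation.

The method rests on one geometric observation. Suppose that a wrong model is assigned many inputs from one true region. Then some $R+1$ of those inputs span a simplex which lies inside that region and contains comparably many samples. A residual test on this simplex exposes the model. Finding large sets of inputs that pass all such tests is a clique problem in a hypergraph. However, the observation can be proved by looking at no more than $R+4$ inputs at a time, and it remains true for a semidefinite relaxation of the clique problem. Each of the $M$ fitted models then incurs only a polylogarithmic loss in each of the $M$ true regions.

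Several ingredients are borrowed. Fitting segments subject to residual tests at all scales appears in one dimension in [11]. Simplices spanned by samples are used in [8]. The relaxation is of the type introduced in [12, 13]. Converting a low-degree identifiability proof into an estimator follows the sum-of-squares approach of [14, 15, 16]. The new steps are the overlap inequality of Lemma 4, its use in place of triangulation, and the partitions constructed in Theorem 8.

Section 2 states the model. Section 3 describes the algorithm. Section 4 proves its accuracy, the lower bound and its cost. Section 5 gives examples, and Section 6 discusses limitations.

## 2 Problem Statement

This section describes the networks that serve as benchmarks and the assumptions on the data. Throughout, $C$ and $c$ denote positive constants that depend only on $R$ and may change between occurrences.

### 2.1 Network formulation

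The $m^{th}$ agent of the network in [1] has a linear model and an activation proportional to $q(m)\exp(-\|\mathbf z-\omega_m\|^2/\sigma_a^2)$. Under hard gating the agent with the largest activation supplies the output. Comparing two activations is a linear inequality in $\mathbf z$. With ties given to the lowest index, each agent therefore acts on a convex set.

Only this convexity is used here. A *reference network* consists of pairwise disjoint convex sets $P_1,\dots,P_M\subset\mathbb R^R$, called *regions*, and affine functions $\phi_1,\dots,\phi_M$. The regions need not be polyhedra and need not fill the space. Different regions may carry equal or nearly equal models.

### 2.2 Problem formulation

The data are $N\ge2$ independent copies of a pair $(\mathbf z,y)$. Let $\mu$ be the distribution of $\mathbf z$.

**Assumption 1** *The output is $y=f(\mathbf z)+\xi$, where $|f|\le1$ and $E[e^{t\xi}\mid\mathbf z]\le e^{t^2/2}$ for all real $t$.*

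This includes noiseless data. Other known bounds on the signal and noise reduce to it by rescaling.

**Assumption 2** *The distribution $\mu$ has a density $p$ with*

$$g\le p\le\kappa g,\qquad g=g_1+\dots+g_J,$$

*where $\kappa\ge1$ and each $g_i$ is a nonnegative log-concave function, of positive integral, that vanishes outside a single region.*

The main case is a density that is log-concave on each region, for which $\kappa=1$ and $J\le M$. The probabilities, shapes and scales of the regions are unrestricted.

The approximation error of the reference network is

$$\mathcal E=\sum_{m=1}^M\mu(P_m)\,\epsilon_m^2,\qquad\epsilon_m=\sup_{\mathbf z\in P_m}|f(\mathbf z)-\phi_m(\mathbf z)|.\tag{1}$$

One may assume $\epsilon_m\le1$, since otherwise replacing $\phi_m$ by zero lowers $\mathcal E$. Thus $|\phi_m|\le2$ on $P_m$.

The algorithm receives the data, the number $M$, and an independent query $\mathbf z\sim\mu$. It is not given $\mu$, $\kappa$, $J$, $\mathcal E$ or the reference network.

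## 3 Semidefinite Training

Put $n=\lfloor N/2\rfloor$. The first $n$ samples form the *test set*, written $(\mathbf w_\nu,y_\nu)$, with noise terms $\xi_\nu$. The inputs of the next $n-1$ samples, together with the query, form the *targets* $\mathbf z_1,\dots,\mathbf z_n$. The algorithm predicts $f$ at all targets at once. A target is identified with its index.

Assume that $n\ge R+2$ and $M\le N$. Otherwise the algorithm outputs zero, and the bound of Theorem 6 holds trivially. With probability one, every $R+1$ targets are affinely independent and every target lies in a region. These properties are assumed below.

### 3.1 Candidate agents and residual tests

For each nonempty set of at most $R+1$ targets, and each assignment to them of multiples of $1/n$ in $[-2,2]$, take the interpolating affine function $\theta$ whose coefficient vector has least norm. A *candidate* is a pair $a=(\theta_a,\eta_a)$ consisting of such a function and a tolerance

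$$\eta_a\in\{2^k/n:\ k=0,1,\dots,\lceil\log_2n\rceil+1\}.$$

For a set $S$ of $R+1$ targets, let $\Delta_S$ be its convex hull and let $n_S$ be the number of test inputs in $\Delta_S$. Put $\Lambda=(R+2)\lceil\log_2n\rceil$. The set $S$ *rejects* the candidate $a$ if

$$\Big|\sum_{\mathbf w_\nu\in\Delta_S}\big(y_\nu-\theta_a(\mathbf w_\nu)\big)\Big|>\eta_an_S+\sqrt{2\Lambda n_S}.\tag{2}$$

There is also one *default* candidate, with $\theta_a=0$ and $\eta_a=1$, which by definition is never rejected. The set $\mathcal C$ of all candidates has size $n^{O(R)}$.

### 3.2 Semidefinite assignment problem

Let $r=\lceil(R+3)/2\rceil$, and let $\mathcal A$ be the family of sets of at most $2r$ targets. There is a variable $x^a_A$ for each $a\in\mathcal C$ and $A\in\mathcal A$. It represents the number of agents that use candidate $a$ and are responsible for every target in $A$. In particular, $x^a_\emptyset$ represents the number of agents using $a$. Write $x^a_j$ for $x^a_{\{j\}}$.

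**Problem 2**

$$\begin{aligned}\textit{minimize:}&\quad\textstyle\sum_{j=1}^n\sum_{a\in\mathcal C}\eta_a^2\,x^a_j\\ \textit{with respect to:}&\quad x^a_A\quad(a\in\mathcal C,\ A\in\mathcal A)\\ \textit{subject to:}&\quad\text{(C1)}\quad\textstyle\sum_ax^a_j\ge1\text{ for all }j\\&\quad\text{(C2)}\quad\textstyle\sum_ax^a_\emptyset\le M+2\\&\quad\text{(C3)}\quad x^a_A=0\text{ if a subset of }A\text{ rejects }a\\&\quad\text{(C4)}\quad0\le x^a_A\le x^a_{A'}\text{ if }A'\subset A\\&\quad\text{(C5)}\quad\big[x^a_{A\cup A'}\big]_{|A|,|A'|\le r}\succeq0\text{ for all }a\end{aligned}$$

The two spare agents in (C2) serve only to provide an interior starting point.

### 3.3 Training algorithm

Let $\bar\theta_a$ denote $\theta_a$ clipped to $[-1,1]$.

**Algorithm 1 (Semidefinite Training Algorithm)**

1. Form the test set and the targets. Process the targets in lexicographic order.
2. List the candidates and evaluate all tests (2).
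3. By a deterministic method, find a feasible point $x$ of Problem 2 whose cost is within $1$ of the minimum.
4. For each target set
$$Q(a|j)=\frac{x^a_j}{\sum_{a'}x^{a'}_j},\qquad\hat y_j=\sum_aQ(a|j)\,\bar\theta_a(\mathbf z_j).$$
5. Return as $\hat y(\mathbf z)$ the value computed for the query.

Because of the ordering in step 1, steps 2–4 do not depend on which target is the query.

## 4 Theoretical Analysis

This section bounds the error of Algorithm 1, gives a matching lower bound, and then determines the computational cost.

### 4.1 Accuracy properties

The analysis first records properties of the random sample. It next shows that the reference network supplies a cheap feasible point of Problem 2. It finally shows that every cheap feasible point predicts well.

#### 4.1.1 Properties of the sample

For a set $S$ of $R+1$ targets, let $\Delta_S^*$ be the set of points whose barycentric coordinates with respect to $S$ all lie in $[-1,1]$. Put $V=2^RR!$. The following fact is classical, and underlies the barycentric spanners of [17].

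**Lemma 1** *For every $S$, $\operatorname{vol}\Delta_S^*\le V\operatorname{vol}\Delta_S$. If $S$ spans the largest volume among the $(R+1)$-subsets of a set $U$ of targets, then $U\subset\Delta_S^*$.*

**Proof:** Use $R$ of the barycentric coordinates as coordinates on $\mathbb R^R$. Then $\Delta_S$ has volume $1/R!$ and $\Delta_S^*\subset[-1,1]^R$. By Cramer's rule, the absolute value of a barycentric coordinate of a point is the factor by which the volume changes when that point replaces the corresponding vertex. For points of $U$ this factor is at most one. □

Let $h_i=\sup g_i$. Log-concavity gives $g_i((\mathbf z+\mathbf z')/2)\ge\sqrt{g_i(\mathbf z)g_i(\mathbf z')}$. Integrating in $\mathbf z$ and taking the supremum in $\mathbf z'$ yields

$$\sqrt{h_i}\int\sqrt{g_i}\le2^R\int g_i.\tag{3}$$

In particular, $h_i$ is finite.

For the analysis only, give each target $\mathbf z_j$ a hidden index, equal to $i$ with probability $g_i(\mathbf z_j)/g(\mathbf z_j)$, independently for different targets. Put $L=2R+2\lceil\log_2n\rceil$. For $0\le l<L$, *layer* $(i,l)$ consists of the targets with hidden index $i$ and

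$$2^{-l-1}h_i<g_i(\mathbf z_j)\le2^{-l}h_i.$$

There are $JL$ layers, and each lies in a single region. A target in no layer is *stray*.

**Lemma 2** *The expected number of stray targets is at most $\kappa$. Moreover, there is an event $\Omega$ of probability at least $1-4/n$ on which the following hold for every set $S$ of $R+1$ targets.*

*(a) $\big|\sum_{\mathbf w_\nu\in\Delta_S}\xi_\nu\big|\le\sqrt{2\Lambda n_S}$.*

*(b) If $S$ lies in one layer, then at most $9\kappa V(n_S+\Lambda)$ other targets of that layer lie in $\Delta_S^*$.*

**Proof:** The joint density of a target and the hidden index $i$ is $pg_i/g\le\kappa g_i$. Where $g_i\le2^{-L}h_i$, one has $g_i\le2^{-L/2}\sqrt{h_ig_i}$. By (3), a target is stray with probability at most

$$\kappa\,2^{R-L/2}\sum_i\int g_i\le\kappa/n.$$

Now fix a set $S$ of $R+1$ indices. Conditionally on all inputs, Assumption 1 shows that (a) fails with probability at most $2e^{-\Lambda}$.

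For (b), condition on the targets in $S$ and their hidden indices, and suppose that they lie in layer $(i,l)$. By log-concavity, $p\ge g_i>2^{-l-1}h_i$ throughout $\Delta_S$. Each other target therefore falls in both this layer and $\Delta_S^*$ with probability at most

$$\kappa2^{-l}h_iV\operatorname{vol}\Delta_S\le2\kappa V\mu(\Delta_S).$$

A binomial variable $X$ with mean $\lambda$ satisfies $Ee^X\le e^{2\lambda}$ and $Ee^{-X}\le e^{-\lambda/2}$. Hence each of the events $X>2\lambda+\Lambda$ and $X<\lambda/2-\Lambda$ has probability at most $e^{-\Lambda}$. Apply the first bound to the count in (b) and the second to $n_S$. Except with probability $2e^{-\Lambda}$, the count in (b) is at most

$$4\kappa Vn\mu(\Delta_S)+\Lambda\le8\kappa V(n_S+\Lambda)+\Lambda\le9\kappa V(n_S+\Lambda).$$

A union bound over $S$ gives total failure probability at most $4n^{R+1}e^{-\Lambda}\le4/n$. □

#### 4.1.2 Feasibility of the reference network

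Let $m(j)$ be the index of the region containing $\mathbf z_j$.

**Lemma 3** *On $\Omega$, the minimum of Problem 2 is at most $4\sum_j\epsilon_{m(j)}^2+C$.*

**Proof:** Let $U_m$ be the set of targets in $P_m$, and ignore regions for which it is empty. If $|U_m|\le R+1$, put $S_m=U_m$. Otherwise let $S_m$ be an $(R+1)$-subset of $U_m$ of largest volume. Round the values of $\phi_m$ on $S_m$ to multiples of $1/n$ in $[-2,2]$, and let $\theta$ be the interpolant of Section 3.1.

By Lemma 1, $|\theta-\phi_m|\le(R+1)/n$ on $U_m$. The same bound holds on the convex hull of $U_m$, which lies in $P_m$. Let $\eta$ be the least available tolerance that is at least $\epsilon_m+(R+1)/n$. Then $\eta\le2(\epsilon_m+(R+1)/n)$, and $|f-\theta|\le\eta$ on that hull. By Lemma 2(a), no subset of $U_m$ rejects $a_m=(\theta,\eta)$.

Define

$$x^a_A=\#\{m:\ a_m=a,\ A\subset U_m\}.$$

Constraints (C1)–(C4) hold. So does (C5), because

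$$\mathbf 1[A\cup A'\subset U_m]=\mathbf 1[A\subset U_m]\,\mathbf 1[A'\subset U_m].$$

The cost is at most $4\sum_j(\epsilon_{m(j)}+(R+1)/n)^2$. Since $\epsilon_m\le1$, the claim follows. □

#### 4.1.3 Error of a feasible point

The next lemma is the central step. For an actual set of targets, its conclusion would follow at once from Lemma 1 by choosing the largest simplex in the set. A feasible point of Problem 2 need not be a mixture of sets, so that choice is unavailable. The proof instead chooses the largest simplex within each short tuple, and then uses (C5) to pass from tuples to single targets.

**Lemma 4** *Let $(x_A)_{A\in\mathcal A}$ satisfy (C4) and (C5), and let $G$ be any set of targets. Suppose that for every $(R+1)$-subset $S\subset G$ with $x_S>0$, at most $b$ targets of $G\setminus S$ lie in $\Delta_S^*$. Then*

$$\sum_{j\in G}x_j\le B\,x_\emptyset,\qquad B=2r(2r+4^rb).$$

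**Proof:** Put $s_0=x_\emptyset$ and

$$s_k=\sum_{(j_1,\dots,j_k)\in G^k}x_{\{j_1,\dots,j_k\}},\qquad1\le k\le2r.$$

The claim is $s_1\le Bs_0$. Assume $s_1>0$. Then $s_0>0$ by (C4), and the constant tuples show that $s_k\ge s_1>0$ for $k\ge1$.

For $A\subset G$ with $|A|<2r$, let $\operatorname{cl}(A)$ consist of $A$ and all targets of $G$ that lie in $\Delta_S^*$ for some $(R+1)$-subset $S\subset A$ with $x_S>0$. By hypothesis,

$$|\operatorname{cl}(A)|\le2r+4^rb.$$

Let $k\in\{2r-1,2r\}$, so that $k\ge R+2$. Consider a tuple contributing a positive term to $s_k$. Some entry of this tuple lies in $\operatorname{cl}(A)$, where $A$ is the set of its other $k-1$ entries. This is clear if an entry is repeated. Otherwise, let $S$ consist of $R+1$ entries spanning the largest volume. Then $x_S>0$ by (C4), and any entry outside $S$ lies in $\Delta_S^*$ by Lemma 1.

Deleting this entry does not decrease the term, again by (C4). There are $k$ possible positions for the entry. Given the other entries, it has at most $2r+4^rb$ possible values. Hence $s_k\le Bs_{k-1}$. Using both values of $k$ gives

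$$s_{2r}\le B^2s_{2r-2}.\tag{4}$$

By (C5), there are vectors $v_A$, for $|A|\le r$, with $\langle v_A,v_{A'}\rangle=x_{A\cup A'}$. Put $u_0=v_\emptyset$ and

$$u_k=\sum_{(j_1,\dots,j_k)\in G^k}v_{\{j_1,\dots,j_k\}},\qquad1\le k\le r.$$

Then $\langle u_k,u_l\rangle=s_{k+l}$. The Cauchy–Schwarz inequality, applied to $u_0,u_1$ and to $u_{k-1},u_{k+1}$, gives

$$s_1^2\le s_0s_2,\qquad s_{2k}^2\le s_{2k-2}\,s_{2k+2}\quad(1\le k<r).$$

Together with (4), these imply

$$\Big(\frac{s_1}{s_0}\Big)^2\le\frac{s_2}{s_0}\le\frac{s_4}{s_2}\le\dots\le\frac{s_{2r}}{s_{2r-2}}\le B^2.\qquad\square$$

Lemma 4 holds for every $G$. It can therefore be applied to sets defined by the unknown regions.

Write $e_j(a)=(\bar\theta_a(\mathbf z_j)-f(\mathbf z_j))^2$. The part of this error not explained by the tolerances is

$$d_j(a)=\max\{0,\ e_j(a)-8\eta_a^2-18\epsilon_{m(j)}^2\}.$$

**Lemma 5** *On $\Omega$, every feasible point of Problem 2 satisfies, for every candidate $a$,*

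$$\sum_{j\text{ not stray}}x^a_j\,d_j(a)\le C\kappa J(\log n)^3\,x^a_\emptyset.$$

**Proof:** The default candidate has $d_j(a)=0$. Fix any other candidate $a=(\theta,\eta)$, and fix a layer, contained in region $P_m$. Put $\tau_0=2(\eta+\epsilon_m)\ge2/n$.

Clipping does not increase the distance to $f$. If $|\theta-\phi_m|\le\tau_0$ at a target $j$ of the layer, then

$$e_j(a)\le(2\eta+3\epsilon_m)^2\le8\eta^2+18\epsilon_m^2,$$

and so $d_j(a)=0$.

Divide the remaining targets of the layer into bands. Let $\tau_k=2^k\tau_0$, and let $K\ge0$ be the least integer with $\tau_K\ge1$. For each sign $\sigma\in\{-1,1\}$, the bands are defined by

$$\tau_k<\sigma(\theta-\phi_m)\le2\tau_k\quad(0\le k<K),\qquad\text{and}\qquad\tau_K<\sigma(\theta-\phi_m).$$

There are $O(\log n)$ bands. Let $G$ be one of them, with sign $\sigma$ and lower threshold $\tau$. Since $\epsilon_m\le\tau/2$ and $e_j(a)\le4$,

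$$d_j(a)\le e_j(a)\le7\min(\tau^2,1)\qquad(j\in G).\tag{5}$$

Let $S\subset G$ have $R+1$ elements and satisfy $x^a_S>0$. By convexity, $\Delta_S\subset P_m$ and $\sigma(\theta-\phi_m)>\tau$ throughout $\Delta_S$. Lemma 2(a) gives

$$\sigma\sum_{\mathbf w_\nu\in\Delta_S}\big(\theta(\mathbf w_\nu)-y_\nu\big)\ge(\tau-\epsilon_m)n_S-\sqrt{2\Lambda n_S}.$$

By (C3), $S$ does not reject $a$. Comparing with (2) and using $\tau-\epsilon_m-\eta\ge\tau/2$ yields $\tau n_S/2\le2\sqrt{2\Lambda n_S}$. Thus $n_S\le32\Lambda/\tau^2$.

By Lemma 2(b), the hypothesis of Lemma 4 holds for $G$ with $b=297\kappa V\Lambda/\min(\tau^2,1)$. Consequently,

$$\sum_{j\in G}x^a_j\le\frac{C\kappa\Lambda}{\min(\tau^2,1)}\,x^a_\emptyset.$$

By (5), the band contributes at most $C\kappa\Lambda x^a_\emptyset$ to the sum in the lemma. Summing over $O(\log n)$ bands in each of $JL$ layers completes the proof. □

**Theorem 6** *Let the samples be independent, and let Assumptions 1 and 2 hold for a reference network with at most $M$ regions and approximation error $\mathcal E$. Then Algorithm 1 satisfies*

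$$E\,(\hat y(\mathbf z)-f(\mathbf z))^2\le50\,\mathcal E+C\,\frac{\kappa MJ\log^3N}{N},$$

*where the expectation is over the data and the query, and $C$ depends only on $R$.*

**Proof:** By (C1), $Q(a|j)\le x^a_j$. Convexity of the square gives

$$(\hat y_j-f(\mathbf z_j))^2\le\sum_aQ(a|j)e_j(a)\le18\epsilon_{m(j)}^2+8\sum_a\eta_a^2x^a_j+\sum_ax^a_jd_j(a).$$

On $\Omega$, sum this inequality over the targets that are not stray. Lemma 3 and step 3 of the algorithm bound the middle terms by $32\sum_j\epsilon_{m(j)}^2+C$. Lemma 5 and (C2) bound the last terms by $C\kappa J(M+2)\log^3n$. Each stray target has squared error at most $4$. Hence, on $\Omega$,

$$\sum_{j=1}^n(\hat y_j-f(\mathbf z_j))^2\le50\sum_{j=1}^n\epsilon_{m(j)}^2+C\kappa MJ\log^3n+4\,\#\{\text{stray targets}\}.$$

Outside $\Omega$ the left side is at most $4n$. Lemma 2 and (1) therefore give

$$E\sum_{j=1}^n(\hat y_j-f(\mathbf z_j))^2\le50n\mathcal E+C\kappa MJ\log^3n+4\kappa+16.$$

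The targets are independent, identically distributed and independent of the test set, and the algorithm treats them symmetrically. All $n$ terms on the left thus have the same expectation. One of them is the error at the query. Dividing by $n$ proves the theorem. □

When the input density is globally log-concave, the algorithm competes with every convex partition at once.

**Corollary 7** *Let Assumption 1 hold, and let $g\le p\le\kappa g$ for a single log-concave function $g$. Then*

$$E\,(\hat y(\mathbf z)-f(\mathbf z))^2\le50\inf\mathcal E+C\,\frac{\kappa M^2\log^3N}{N},$$

*where the infimum is over all reference networks with at most $M$ regions whose union has probability one.*

**Proof:** For any such network the functions $g\mathbf 1_{P_m}$ are log-concave. Discard those with zero integral, and modify $p$ on a null set. Assumption 2 then holds with $J\le M$. The algorithm does not depend on the reference network, so Theorem 6 applies to each one. □

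### 4.2 Optimality of the rate

The factor $M^2$ is necessary. The proof uses the standard method of hiding independent bits in sets of probability $1/N$ [18]. The point of the construction is that $M$ convex sets can partition the cube while order $M^2$ small blocks change owners independently.

**Theorem 8** *Let $R\ge4$, $d=\lfloor R/2\rfloor$, $M\ge2^{d+1}$ and $N\ge CM^{2+4/(d-1)}$, with $C$ sufficiently large. Let the inputs be uniform on $[0,1]^R$ and the outputs noiseless. For every estimator $\hat y$, there is a function $f:[0,1]^R\to\{0,1\}$, constant on each part of a partition of the cube into at most $M$ convex sets, such that*

$$E\,(\hat y(\mathbf z)-f(\mathbf z))^2\ge c\,M^2/N.$$

**Proof:** The first step constructs a polytope with $O(M)$ facets and order $M$ disjoint caps. Put $q=\lfloor(M/4)^{1/(d-1)}\rfloor\ge2$. Write points of $[0,1]^d$ as $(t,s)$ with $t\in[0,1]^{d-1}$. Let $\psi_1$ be the piecewise linear interpolant of the square function at the multiples of $1/q$, and set

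$$\psi(t)=\frac1d\sum_{i=1}^{d-1}\psi_1(t_i),\qquad D=\{(t,s)\in[0,1]^d:\ s\ge\psi(t)\}.$$

The function $\psi$ is a maximum of $q^{d-1}$ affine functions. Thus $D$ is cut from the cube by $q^{d-1}$ linear inequalities.

For $\alpha\in\Gamma=\{1/q,\dots,(q-1)/q\}^{d-1}$, put $\ell_\alpha(t)=(2\alpha^Tt-\|\alpha\|^2)/d$. Checking each coordinate gives

$$\psi(t)-\ell_\alpha(t)\ge\frac{\|t-\alpha\|_1}{dq},$$

with equality when $\|t-\alpha\|_1\le1/q$. For $0<\rho\le1/(2q)$, define

$$H_\alpha=\{(t,s):\ s<\ell_\alpha(t)+\rho/(dq)\},\qquad T_\alpha=D\cap H_\alpha.$$

The cap $T_\alpha$ lies over the set $\|t-\alpha\|_1<\rho$, so the caps are disjoint. They do not reach $s=1$, because $\ell_\alpha\le(d-1)/d$ on the cube. Each has volume

$$\frac1{dq}\int\max\{0,\rho-\|t-\alpha\|_1\}\,dt=c_d\,\rho^d/q$$

for a constant $c_d>0$. At $\rho=1/(2q)$ this is of order $q^{-(d+1)}$. The hypothesis on $N$ therefore allows $\rho$ to be chosen so that each cap has volume $N^{-1/2}$.

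The second step builds the partitions. Regard the input cube as $[0,1]^d\times[0,1]^d$, ignoring the last coordinate if $R$ is odd. Divide the complement of $D\times D$ into at most $2q^{d-1}$ convex sets according to the first defining inequality that fails. Put $D_0=D\setminus\bigcup_\alpha H_\alpha$. For each matrix $\omega\in\{0,1\}^{\Gamma\times\Gamma}$, divide $D\times D$ into $D_0\times D_0$ and the sets

$$X_\alpha=T_\alpha\times\Big(D\setminus\bigcup_{\beta:\,\omega_{\alpha\beta}=0}H_\beta\Big),\qquad Y_\beta=\Big(D\setminus\bigcup_{\alpha:\,\omega_{\alpha\beta}=1}H_\alpha\Big)\times T_\beta.$$

These sets are convex, since removing a halfspace preserves convexity. They form a partition: $T_\alpha\times D_0$ belongs to $X_\alpha$, the set $D_0\times T_\beta$ belongs to $Y_\beta$, and the block $T_\alpha\times T_\beta$ belongs to $X_\alpha$ if $\omega_{\alpha\beta}=1$ and to $Y_\beta$ otherwise. The total number of parts is at most

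$$2q^{d-1}+1+2(q-1)^{d-1}\le4q^{d-1}\le M.$$

Let $f_\omega$ equal one on the sets $X_\alpha$ and zero elsewhere. It equals $\omega_{\alpha\beta}$ on $T_\alpha\times T_\beta$, and it does not depend on $\omega$ outside these blocks.

Choose $\omega$ uniformly at random. Each block has probability $1/N$, and contains no sample with probability $(1-1/N)^N\ge1/4$. In that case its bit is independent of the data, so the expected squared error at each point of the block is at least $1/4$. The risk averaged over $\omega$ is thus at least

$$\frac{|\Gamma|^2}{16N}=\frac{(q-1)^{2(d-1)}}{16N}\ge c\,\frac{M^2}{N}.$$

Some $\omega$ attains at least this average. □

The functions in Theorem 8 satisfy Corollary 7 with $\kappa=1$ and $\inf\mathcal E=0$. In the stated range, Algorithm 1 is therefore minimax optimal over convex partitions to within a factor $O(\log^3N)$.

### 4.3 Complexity

The following published result is used. Suppose that a semidefinite program has rational data, and that a rational feasible point is given. Suppose also that, within the affine space defined by the equations, the feasible set contains the ball of radius $\rho_1$ about that point and lies in the ball of radius $\rho_2$. Then an exactly feasible point with cost within $\delta$ of the minimum can be found deterministically in time polynomial in the input length, $\log(\rho_2/\rho_1)$ and $\log(1/\delta)$. De Klerk and Vallentin [19] prove this for an interior point method.

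**Theorem 9** *For fixed $R$, Algorithm 1 uses $N^{O(R)}$ arithmetic operations and comparisons on the data, and $N^{O(R)}$ bit operations to solve Problem 2.*

**Proof:** There are $N^{O(R)}$ candidates, tests, variables and constraints. The square root in (2) can be removed by squaring. The coefficients of Problem 2 are rationals with $O(\log N)$ bits, since the data enter only through the pattern of zeros in (C3). By (C2) and (C4), all variables lie in $[0,M+2]$. It remains to exhibit an interior point.

Call $A\in\mathcal A$ *admissible* for $a$ if no subset of $A$ rejects $a$. Delete the variables of inadmissible sets, the corresponding zero rows and columns in (C5), and all constraints that have become identities. Let $k^a_A$ be the number of sets that are admissible for $a$ and contain $A$. Put $\gamma=1/(|\mathcal C||\mathcal A|)$ and

$$x^a_A=\mathbf 1[a\text{ is the default}]+\gamma\,k^a_A.$$

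For admissible $A$ one has $k^a_A\ge1$, and $k^a_{A'}\ge k^a_A+1$ whenever $A'\subsetneq A$. Also $\sum_ax^a_\emptyset\le2$. Every remaining linear inequality therefore has slack at least $\gamma$.

For a fixed $a$, let $Z$ be the square matrix with entries $\mathbf 1[A\subset U]$, indexed by admissible sets $A,U$ of size at most $r$. The matrix in (C5) dominates $\gamma ZZ^T$. Admissibility passes to subsets, so inclusion–exclusion shows that $Z^{-1}$ has entries $(-1)^{|U\setminus A|}\mathbf 1[A\subset U]$. The least eigenvalue in (C5) is consequently at least $\gamma/|\mathcal A|^2$.

A ball of radius $N^{-O(R)}$ about this point is feasible, and the cited result applies with $\delta=1$. □

## 5 Examples

The first example is the hard-gated network of [1]. Let the inputs be uniform on a convex body, or Gaussian conditioned on a convex body. Let $f$ be the output of any $M$-agent network that is bounded by one on that body, observed as in Assumption 1. Corollary 7 gives error $O(M^2\log^3N/N)$. The constant does not depend on the gate centers, the region probabilities or the differences between the regressors. The same conclusion holds for maxima of $M$ affine functions and for regression trees with oblique splits and $M$ affine leaves.

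The second example is a plant sampled near $M$ operating points. Each operating point has its own convex region and its own log-concave input density on that region. The regions are disjoint, but may touch or leave gaps, and their sampling rates may differ arbitrarily. Theorem 6 applies with $J=M$ and $\kappa=1$. If the plant is within $\epsilon$ of affine on each region, the error is at most $50\epsilon^2+O(M^2\log^3N/N)$. The algorithm does not need to know $\epsilon$.

The third example shows the cost of triangulation. Let $R=2d$, and let $f$ be the indicator of a product of $d$ convex $q$-gons inside the cube. The product has $dq$ facets, so $f$ is constant on $M=dq+1$ convex regions. It also has $q^d$ vertices, each of which must be a vertex of some simplex in any triangulation. At least $q^d/(R+1)$ simplices are needed. For $R=10$ and uniform inputs, a bound proportional to the number of simplices is of order at least $M^5/N$, while Corollary 7 gives $\tilde O(M^2/N)$.

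The last example shows the role of (C5). Without it, any single candidate could take $x_\emptyset=x_j=1$ for all $j$, with $x_A=0$ for all larger sets. This would satisfy (C1)–(C4) whatever the outcomes of the tests. The semidefinite constraint forces an agent that claims many targets individually to claim many tuples of them as well, and the tests apply to those tuples.

## 6 Summary

In fixed dimension, with independent inputs that are log-concave on each region, a bounded piecewise affine function on $M$ unknown convex regions can be learned under sub-Gaussian noise in polynomial time with error $\tilde O(M^2/N)$. For $R\ge4$ and in the range of Theorem 8, unlimited computation improves this worst-case rate by at most logarithmic factors. As in [1], the method computes assignment probabilities with an interior point solver. The global guarantee comes from also constraining the joint assignments of small groups of inputs.

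The result has limits. The algorithm solves a large semidefinite program for each query and is not proposed as a practical method. Its constants grow rapidly with $R$. The approximation term uses the uniform error on each region, and dependent samples from a time series are not covered.

The lower bound concerns general convex partitions. The gate of [1] has only $O(M)$ parameters, and it remains open whether polynomial time can reach $\tilde O(M/N)$ for that subclass under log-concave inputs in every fixed dimension. A dimension-free exponent for soft gating is also left open.
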